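\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\kzC}{\textsc{$(k,z)$-Clustering}\xspace}
\newcommand{\kMeans}{\textsc{$k$-Means}\xspace}
\newcommand{\kMedian}{\textsc{$k$-Median}\xspace}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rd}{rd}

\begin{document}

\title{Pass--Space Tradeoffs for Kernel Clustering with Deletions\\ in the Oracle Model}
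\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study coresets for kernel \kMeans when the dataset results from a stream of insertions and deletions over a ground set of $N$ points, and the kernel is available only through an oracle. Without deletions, Jiang, Krauthgamer, Lou and Zhang construct a coreset in one pass and $\poly(k\epsilon^{-1}\log N)$ space. We show that deletions raise the number of passes that is needed from $1$ to $k+1$.

Our main result is that with $p\le k$ passes, merely deciding whether the optimal cost is zero requires $\Omega(k^{1-1/p}n^{1/p}/p^2)$ bits. Here $n\ge k(1000p\log 2k)^p$ bounds the size of the final dataset, and the algorithm may read any $10^{-4}N^2/(pn^2)$ entries of the kernel matrix.

For kernels with $O(\log N)$-bit entries, we give coreset algorithms that match this bound up to $\polylog N$ factors and an additive $\poly(k\epsilon^{-1}\log N)$ term. With $k+1$ passes, only the additive term remains. Thus, for fixed $k$ and $\epsilon$, among algorithms that read at most $N^{1.99}$ kernel entries, $k$ passes require polynomial space and $k+1$ passes require only polylogarithmic space.
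\end{abstract}

\section{Introduction}

Kernel \kMeans clusters objects about which one knows only their pairwise similarities. A \emph{kernel} on a ground set $[N]$ is a function $K$ of the form $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$, where $\varphi$ maps $[N]$ into a Hilbert space $\calH$. Given a dataset $X\subseteq[N]$, one seeks $k$ centers $C\subseteq\calH$ that minimize
\[
  \cost(X,C)=\sum_{x\in X}\min_{c\in C}\|\varphi(x)-c\|^2 .
\]
The map $\varphi$ is not part of the input, and an algorithm can only evaluate $K$.

Jiang, Krauthgamer, Lou and Zhang~\cite{JKLZ21} showed that this limited access suffices for data reduction. For every kernel, they compute from $\tilde O(k|X|)$ evaluations an \emph{$\epsilon$-coreset}, namely a weighted set of $\poly(k\epsilon^{-1})$ data points that preserves the cost of every $C$ within factor $1\pm\epsilon$. Their coresets can be merged, which gives a one-pass algorithm with $\poly(k\epsilon^{-1}\log N)$ space and update time for streams of insertions.

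\paragraph{The challenge of deletions.}
A natural next step is to allow deletions. For points with explicit coordinates this is possible, still in one pass and small space~\cite{BFLSY17,HSYZ18}. Since the kernel setting matches the Euclidean one both offline and for insertions, one might expect the same here. However, these algorithms hash points into grid cells, and a kernel oracle offers no coordinates to hash.

What remains available is sampling. One pass can sample the final dataset according to the distances to centers that are already known. The construction of~\cite{JKLZ21} consists of $k$ such steps that choose the centers, followed by one that chooses the coreset, and thus it suggests an algorithm with $k+1$ passes. We ask whether all these passes are needed.

\paragraph{Our approach.}
We construct clusters of geometrically decreasing sizes, hidden among many points that are eventually deleted. Each cluster masks the smaller ones until it is identified, and identifying it takes a full pass. After $k$ passes the algorithm may know $k$ clusters, but it cannot tell whether one more point has survived.

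\subsection{Our Results}

Throughout, $n$ is an upper bound on the size of the final dataset $X$. All results hold for kernel \kzC with any fixed $z\ge1$, which includes \kMeans ($z=2$) and \kMedian ($z=1$). Algorithms are randomized and succeed with probability $2/3$.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:lower-inf}
Let $p\le k$ and $n\ge k(1000p\log 2k)^p$. Every $p$-pass algorithm that reads at most $10^{-4}N^2/(pn^2)$ entries of $K$ and decides whether the optimal cost is zero uses $\Omega(k^{1-1/p}n^{1/p}/p^2)$ bits.
\end{theorem}

The bound therefore applies to estimating the optimal cost within any finite factor. It also applies to constructing a coreset, provided that the allowance of entries leaves room for $n^2$ more, which suffice to examine the coreset. The memory may hold arbitrary bits, and the entries may be chosen adaptively from the entire ground set. Our second result shows that the tradeoff is nearly tight, and that it stops at $p=k$.

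\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]\label{thm:upper-inf}
For kernels with $O(\log N)$-bit entries, an $\epsilon$-coreset of size $\poly(k\epsilon^{-1})$ can be computed in $p\le k$ passes using $k^{1-1/p}n^{1/p}\polylog N+\poly(k\epsilon^{-1}\log N)$ bits, and in $p=k+1$ passes using $\poly(k\epsilon^{-1}\log N)$ bits. The algorithms read $\tilde O(pkN)$ entries of $K$.
\end{theorem}

These algorithms are within the allowance of Theorem~\ref{thm:lower-inf} once $N/\polylog N\ge kn^2$. The hypothesis of that theorem forces $p\le\log n$, so its factor $p^2$ is polylogarithmic.

\paragraph{Comparison to previous lower bounds.}
The closest result is by Jiang, Peng and Wang~\cite{JPW25}. They prove that approximating metric Max-Cut in one pass over $m$ insertions and deletions requires $\Omega(m^{1/3})$ space, when the distances between stored points come from an oracle. Their instance leaves a single cluster and possibly one outlier, which can be detected only by querying it. This is essentially the case $k=p=1$ of our decision problem, and we borrow the idea of the surviving outlier from them. Their instance is solved by a second pass, which measures all distances to a sampled survivor. We are not aware of any earlier lower bound for this model that withstands more passes.

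Our bounds are nearly tight in terms of $n$, but we do not claim this in terms of the stream length $m$. For fixed $k$ and algorithms that read $\tilde O(N)$ entries, they place the space between $m^{1/(2p)}$ and $m^{1/p}$, up to $\polylog N$ factors.

\paragraph{Technical overview.}
The hard kernel is the identity matrix, except on a few \emph{marked} points, which form classes of identical feature vectors. Only marked points survive, apart from a few fixed ones. An algorithm learns nothing about a class until it queries two of its members, and guessing such a pair is hopeless.

The proof has two ingredients. First, we split the deletions at random into $p+1$ phases. To an observer who misses one phase, a survivor looks like any of the many points that are deleted in that phase. Progress thus requires a full cycle through the phases. Second, the marked points themselves survive only at random. This acts as noise that keeps a small class hidden inside a larger, undiscovered one. To prove this, we adapt the direct-sum argument for set disjointness~\cite{BJKS04}. The memory says little about which points of the small class survive, and it is independent of the identity of those that do not, hence it cannot point to any of them. We apply this argument one class at a time, in the manner of pointer-chasing bounds~\cite{NW93}, and the errors accumulate only additively.

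\paragraph{A threshold in the number of passes.}
For fixed $k$, the two theorems identify the exact number of passes at which the space collapses, both for coresets and for finding the centers.

\begin{corollary}[Pass threshold]\label{cor:threshold}
Fix $k\ge1$, $z\ge1$ and $\epsilon,\gamma\in(0,1)$. Consider kernels with $O(\log N)$-bit entries, and algorithms that read at most $N^{2-\gamma}$ entries.
\begin{enumerate}
\item An $\epsilon$-coreset can be computed in $k+1$ passes using $\polylog N$ bits. With $k$ passes, computing a coreset, or estimating the optimal cost within any finite factor, requires $\Omega(N^{\gamma/(3k)})$ bits.
\item For $k\ge2$, centers that achieve $O(\log k)$-approximation can be computed in $k$ passes using $\polylog N$ bits. With $k-1$ passes, computing centers (as linear combinations of $\varphi(X)$) that achieve any finite approximation requires $\Omega(N^{\gamma/(3k)})$ bits.
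\end{enumerate}
\end{corollary}

Some bound on the number of entries is necessary. An algorithm that may read all of $K$ can replace each point by the first point of $[N]$ that has the same feature vector. It can then test for zero cost in one pass, by sparse recovery.

\paragraph{Other kernels and problems.}
Our hard kernels are inner products of standard basis vectors. On such vectors a Gaussian kernel also takes only two values, so the lower bound holds for Gaussian kernels on high-dimensional points whose coordinates are hidden behind the oracle. Moreover, in our instances the cost is zero exactly when the kernel matrix of $X$ has rank at most $k$. The bound thus applies also to estimating the residual of (uncentered) kernel PCA within any finite factor.

\subsection{Comparison to Other Approaches}

Fern\'andez, Woodruff and Yasuda~\cite{FWY19} prove that $\Omega(nk/\epsilon)$ kernel evaluations are needed to find a $(1+\epsilon)$-approximate \kMeans partition. Their model has no memory constraint, whereas our lower bound concerns memory and permits many more evaluations.

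Khanna, Padaki, Singal and Waingarten~\cite{KPSW25} prove a polynomial one-pass space bound for estimating the diameter under deletions. They also point out the obstacle that drives our result, that a sampled survivor becomes known only when the pass is over. Their metric is public and may be queried without limit. On the other hand, it is a general metric, and their bound holds for one pass and weakens as the approximation factor grows.

Our algorithms are assembled from known tools: $D^z$-sampling~\cite{AV07}, repeated sampling of the points that are far from the current centers~\cite{Indyk99,MP04}, and uniform sampling from rings~\cite{Chen09}. Their role is to show that the lower bound is attained, including its exact number of passes.

\section{Preliminaries}

\paragraph{Notations.}
We write $[t]=\{1,\dots,t\}$ and take logarithms in base $2$. For a vector $a$ and an index set $J$, the restriction of $a$ to $J$ is $a_J$, and its restriction to the other indices is $a_{-J}$. Hidden constants, including the degrees in $\poly(\cdot)$, may depend on $z$.

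\paragraph{Kernel \kzC.}
We identify a point $x$ with its feature vector, so that $\dist(x,y)^2=K(x,x)+K(y,y)-2K(x,y)$. For a set $Y$ with weights $w$ (by default $1$), let
\[
  \cost(Y,C)=\sum_{x\in Y}w(x)\dist(x,C)^z,\qquad
  \OPT=\min_{C\subseteq\calH,\ |C|\le k}\cost(X,C).
\]
Observe that $\OPT=0$ if and only if $X$ has at most $k$ distinct feature vectors. For $0<\epsilon<1$, an \emph{$\epsilon$-coreset} is a weighted set $D\subseteq X$ such that $\cost(D,C)\in(1\pm\epsilon)\cost(X,C)$ for every feature map of $K$ and every set $C$ of at most $k$ centers.

\paragraph{Data model.}
The entries of $K$ are integers of magnitude $N^{O(1)}$. The stream has $N^{O(1)}$ updates, each inserting an absent point of $[N]$ or deleting a present one, and every pass reads the same stream. The set of points that are present at the end is $X$, and $|X|\le n\le N$.

An algorithm \emph{uses $S$ bits} if all that it carries from one update to the next is an $S$-bit state. Upon each update, and at the beginning and end of each pass, it may compute without limit, query $K$ adaptively on any pairs in $[N]$, and consult its random string and the pass number. The output is produced at the end of the last pass. The algorithm \emph{reads $T$ entries} if every run queries at most $T$ distinct unordered pairs.

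This generous model only strengthens the lower bound, and our algorithms do not exploit it, as their working memory is included in their space bounds. The model also covers algorithms that store $s$ points and query only those, because each update then adds $O(s)$ new pairs.

\paragraph{Information theory.}
Entropy $H$, mutual information $I$ and divergence $\KL$ are measured in bits.

\begin{fact}\label{fact:sum}
If $a_1,\dots,a_\ell$ are independent given $\Gamma$, then $\sum_j I(a_j;Z\mid\Gamma)\le I(a_1,\dots,a_\ell;Z\mid\Gamma)\le H(Z)$.
\end{fact}

\begin{fact}\label{fact:kl}
For all distributions $P,P'$ and every event $E$,
\[
  |P(E)-P'(E)|\le\sqrt{\KL(P\|P')}\qquad\text{and}\qquad P'(E)\le 2P(E)+2\KL(P\|P').
\]
\end{fact}

The first inequality is Pinsker's. The second follows from the Hellinger bound $(\sqrt{P(E)}-\sqrt{P'(E)})^2\le\KL(P\|P')$. We also use the Chernoff bound that a sum of independent $[0,1]$-valued variables with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

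\section{Lower Bound for Kernel \kzC}

\begin{theorem}\label{thm:lower}
Let $z\ge1$, $1\le p\le k$ and $N\ge n\ge k(1000p\log 2k)^p$. Suppose that a $p$-pass algorithm uses $S$ bits, reads $T\le 10^{-4}N^2/(pn^2)$ entries, and on every input decides with probability at least $2/3$ whether $\OPT>0$. Then
\[
  S>10^{-4}\cdot k^{1-1/p}n^{1/p}/p^2 .
\]
This holds even if $K$ is $\{0,1\}$-valued and all insertions precede all deletions.
\end{theorem}

We first define a random input, and divide the run of the algorithm into $p+1$ windows. Lemma~\ref{lem:view} describes what a single window sees. Lemmas~\ref{lem:hide} and~\ref{lem:induct} show that the first $p$ windows are unlikely to discover a given one of the smallest classes. The last window is then left with an instance of the indexing problem.

\paragraph{Rows and classes.}
Let
\[
  q=\lfloor k/p\rfloor,\qquad t=\lfloor (n/k)^{1/p}\rfloor,\qquad r=p+1,\qquad L=\lfloor N/n\rfloor .
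\]
Then $q\ge k/(2p)$ and $t\ge\frac12(n/k)^{1/p}\ge500p\log 2k$. Fix in $[N]$ a collection of $qt^p$ disjoint \emph{rows} of $L$ points each, and $k-pq$ further \emph{spare} points. There is room for them because $qt^p+(k-pq)\le kt^p\le n$. Split the rows into $q$ groups $W_0^1,\dots,W_0^q$ of $t^p$ rows each.

In each row $\rho$, \emph{mark} a uniformly random point $y_\rho$. For each $g\in[q]$ and $i=1,\dots,p-1$, let $W_i^g$ be a uniformly random subset of $W_{i-1}^g$ of size $t^{p-i}$, and set $W_p^g=\emptyset$. These choices are independent, and $W$ denotes the collection of all the sets $W_i^g$. There are $pq$ \emph{classes},
\[
  \{y_\rho:\rho\in W_{i-1}^g\setminus W_i^g\}\qquad\text{for } g\in[q],\ i\in[p],
\]
and each has at least $t$ points. Let $K(x,x')=1$ if $x=x'$ or the two points are in the same class, and $K(x,x')=0$ otherwise. This is a kernel, in which each class, and each point outside the classes, is mapped to its own standard basis vector.

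For a set $J$ of rows, a \emph{$J$-pair} is a pair $\{y_\rho,y_{\rho'}\}$ with distinct $\rho,\rho'\in J$. Let $K^J$ be the kernel obtained by removing the marked points of the rows in $J$ from their classes. It does not depend on $y_J$. If $J=W_i^g$, then $K^J$ differs from $K$ only on $J$-pairs, and it does not depend on $W_{i+1}^g,\dots,W_p^g$.

\paragraph{The stream.}
Each point $x$ in a row receives an independent \emph{fate} $\theta(x)$. It is uniform in $[r]$ if $x$ is unmarked, and uniform in $[r]\cup\{\infty\}$ if $x$ is marked. The stream inserts all the rows and the spare points, in increasing order. It continues with \emph{phases} $1,\dots,r$, where phase $j$ deletes the points of fate $j$, in increasing order. Thus $X$ consists of the spare points and the marked points of fate $\infty$, and $|X|\le n$.

\paragraph{The outlier.}
Let $O^g=\{\rho\in W_{p-1}^g:\theta(y_\rho)\in\{1,\infty\}\}$. Pick $g^*\in[q]$ uniformly, and then $\rho^*\in O^{g^*}$ uniformly (if this set is empty, take the first row of $W_{p-1}^{g^*}$). The input consists of the stream and the kernel $K^*=K^{\{\rho^*\}}$, in which $y_{\rho^*}$ is separated from its class.

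By averaging, we fix the random string of the algorithm so that it is correct on this input with probability at least $2/3$. Most of the analysis concerns the \emph{base run}, which uses the same stream but the kernel $K$. It does not depend on the choice of $g^*$ and $\rho^*$.

\paragraph{Windows.}
In each pass, regard everything up to the first phase as part of phase $1$, and the computation at the end of the pass as part of phase $r$. A run then consists of $p(p+1)$ phases. Cut it into $p+1$ \emph{windows} of $p$ consecutive phases each. Every window \emph{misses} exactly one phase number $h\in[r]$, and the last window misses $h=1$.

\begin{lemma}\label{lem:view}
Fix $h\in[r]$. For each point $x$ in a row, let $v(x)=\theta(x)$ if this fate is finite, and $v(x)=h$ otherwise. One can define bits $a_\rho$, one for each row, such that the following hold.
\begin{enumerate}
\item The updates in every phase other than $h$ are determined by $v$.
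\item The vector $a$ is uniform and independent of $(v,y,W)$, and $y_\rho\in X$ if and only if $v(y_\rho)=h$ and $a_\rho=1$. In particular, the stream is determined by $v$ and the set $\{y_\rho:a_\rho=1\}$.
\item Given $(v,W)$, the points $y_\rho$ are independent, and each takes any given value with probability at most $\beta:=4n/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item is immediate. If $v(y_\rho)=h$, let $a_\rho$ indicate whether $\theta(y_\rho)=\infty$, and otherwise let $a_\rho$ be a fresh random bit. The fates $h$ and $\infty$ are equally likely for a marked point, which gives the second item. For the third, the pairs ($y_\rho$, $v$ restricted to row $\rho$) are independent across rows and independent of $W$. By Bayes' rule, $\Pr[y_\rho=x\mid v]$ is proportional to $2$ if $v(x)=h$ and to $1$ otherwise. It is thus at most $2/L\le4n/N$.
\end{proof}

The next lemma is the main step. It says that a state that carries little information about which marked points survive cannot be used to find a pair of them.

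\begin{lemma}\label{lem:hide}
Let $J$ be a set of rows. Let $y=(y_\rho)_{\rho\in J}$ be independent points, where $y_\rho$ lies in row $\rho$ and takes each value with probability at most $\beta$. Let $a\in\{0,1\}^J$ be uniform, let $\omega$ be a random variable, and suppose that $y,a,\omega$ are independent. Let $\tilde M$ be a function of $\omega$ and $\{y_\rho:a_\rho=1\}$, and let $Z$ be a function of $(\omega,y,a)$ that always equals $\tilde M$ or $\bot$. If $Q$ is a fixed map from states to sets of at most $T$ pairs, with $Q(\bot)=\emptyset$, then
\[
  \Pr[Q(Z)\text{ contains a $J$-pair}]\le 8T\beta^2+8\,I(a;Z\mid y).
\]
\end{lemma}

\begin{proof}
For $b\in\{0,1\}^J$, let $E(b)$ be the event that $Q(Z)$ contains a $J$-pair $\{y_\rho,y_{\rho'}\}$ with $b_\rho=b_{\rho'}=0$.

Condition on $\omega$, on $a$, and on the points $y_\rho$ with $a_\rho=1$. This fixes the set $Q(\tilde M)$, which contains $Q(Z)$, and the remaining points keep their original distribution. Each pair in $Q(\tilde M)$ consists of two of these remaining points with probability at most $\beta^2$. Hence $\Pr[E(a)]\le T\beta^2$.

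Now let $a'\in\{0,1\}^J$ be uniform and independent of everything else. The divergence of the law of $(y,Z,a)$ from that of $(y,Z,a')$ is $I(a;y,Z)=I(a;Z\mid y)$. By Fact~\ref{fact:kl},
\[
  \Pr[E(a')]\le 2T\beta^2+2\,I(a;Z\mid y).
\]
Finally, whenever $Q(Z)$ contains a $J$-pair, $a'$ is zero on the two rows of that pair with probability $1/4$. The probability in the statement is therefore at most $4\Pr[E(a')]$.
\end{proof}

For $g\in[q]$ and $i\in[p]$, let $B_i^g$ be the event that the base run queries a $W_{i-1}^g$-pair during its first $i$ windows.

\begin{lemma}\label{lem:induct}
$\displaystyle\frac1q\sum_{g\in[q]}\Pr[B_p^g]\le 8p\Big(T\beta^2+\frac{S+q}{qt}\Big)$.
\end{lemma}

\begin{proof}
We repeatedly use the following observation. Two executions that start in the same state, read the same updates, and use oracles that differ only on $J$-pairs, are identical up to and including their first query of a $J$-pair.

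Consider the first window, apply Lemma~\ref{lem:view} to the phase that it misses, and let $J=W_0^g$. If this window is executed with the oracle $K^J$, then its queries are determined by $v$, $W$ and $y_{-J}$. They include a $J$-pair with probability at most $T\beta^2$, so by the observation $\Pr[B_1^g]\le T\beta^2$. It remains to show, for each $1\le i\le p-1$, that
\begin{equation}\label{eq:step}
  \frac1q\sum_{g\in[q]}\Pr[B_{i+1}^g\setminus B_i^g]\le 8T\beta^2+\frac{8(S+q)}{qt}.
\end{equation}

Let $v$ and $a$ be given by Lemma~\ref{lem:view} for the phase that window $i+1$ misses. Let $M$ be the state of the base run after window $i$. Define $Z^g=\bot$ if $B_i^g$ occurs, and $Z^g=M$ otherwise. All the variables $Z^g$ are determined by $M$ and the indicators of $B_i^1,\dots,B_i^q$, which together have $S+q$ bits. The sets $W_{i-1}^g$ are disjoint, so Fact~\ref{fact:sum} gives
\begin{equation}\label{eq:groups}
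  \sum_{g\in[q]}I\big(a_{W_{i-1}^g};Z^g\mid v,y,W\big)\le S+q .
\end{equation}

Fix $g$, and write $U=W_{i-1}^g$ and $J=W_i^g$. Let $\Gamma$ consist of $v$ and all of $W$ except for $W_i^g,\dots,W_{p-1}^g$. Run the first $i$ windows with the oracle $K^U$, which is determined by $\Gamma$ and $y_{-U}$, and let $\tilde M$ be the resulting state. By the observation, $B_i^g$ occurs if and only if this run queries a $U$-pair, and otherwise $M=\tilde M$. Hence $Z^g\in\{\tilde M,\bot\}$, and $Z^g$ is a function of $(\Gamma,y,a)$.

Given $\Gamma$, the sets omitted from $\Gamma$ are thus independent of $(y,a,Z^g)$. This has two consequences. First, the $g$-th term in~\eqref{eq:groups} equals $I(a_U;Z^g\mid\Gamma,y)$. Second, we may view $J$ as a random part of a random partition of $U$ into $t$ equal parts, chosen independently of $(y,a,Z^g)$. Applying Fact~\ref{fact:sum} to each partition and averaging, we get
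\begin{equation}\label{eq:parts}
  I_g:=I(a_J;Z^g\mid\Gamma,J,y)\le\frac1t\,I(a_U;Z^g\mid\Gamma,y).
\end{equation}

Now condition on $\Gamma$, $J$ and $y_{-J}$. This fixes the oracles $K^U$ and $K^J$, as well as the updates of window $i+1$. For each state $m$, let $Q(m)$ consist of the first $T$ distinct pairs (or all of them, if there are fewer) that window $i+1$ queries when it starts in state $m$ and uses the oracle $K^J$. By Lemma~\ref{lem:view}, $\tilde M$ is a function of $\omega:=a_{-J}$ and $\{y_\rho:\rho\in J,\ a_\rho=1\}$, and the other hypotheses of Lemma~\ref{lem:hide} hold for $y_J$, $a_J$ and $Z^g$. Averaging its conclusion over the conditioning,
\[
  \Pr[Q(Z^g)\text{ contains a $J$-pair}]\le 8T\beta^2+8I_g .
\]

Suppose that $B_{i+1}^g$ occurs and $B_i^g$ does not. Then $Z^g=M$. Since every $J$-pair is a $U$-pair, the base run queries its first $J$-pair in window $i+1$. That run reads at most $T$ entries, so by the observation this pair belongs to $Q(Z^g)$. Thus $\Pr[B_{i+1}^g\setminus B_i^g]\le8T\beta^2+8I_g$. Summing over $g$ and using~\eqref{eq:groups} and~\eqref{eq:parts} proves~\eqref{eq:step}.
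\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the bound on $S$ fails. Then $S\le10^{-4}(2pq)(2t)/p^2=4\cdot10^{-4}qt/p$. We also have $T\beta^2\le16\cdot10^{-4}/p$ and $1/t\le1/(500p)$. Since $g^*$ is independent of the base run, Lemma~\ref{lem:induct} yields
\begin{equation}\label{eq:B}
  \Pr[B_p^{g^*}]\le8\,(0.0016+0.0004+0.002)=0.032 .
\end{equation}

Let $v$ and $a$ be given by Lemma~\ref{lem:view} for $h=1$, and let $\mu=t/(r+1)\ge t/(3p)\ge160\log2k$. Let $G_1$ be the event that $|O^g|\ge\mu$ for all $g$, and $G_2$ the event that every class has at least two points in $X$. Each $|O^g|$ is binomial with mean $2\mu$, and the number of survivors in each class is binomial with mean at least $\mu$. By the Chernoff bound, $G_1\cap G_2$ fails with probability at most $2ke^{-\mu/8}<0.001$.

When $G_1\cap G_2$ holds, the set $X\setminus\{y_{\rho^*}\}$ has exactly $pq+(k-pq)=k$ distinct feature vectors under $K^*$, and that of $y_{\rho^*}$ is not among them. Moreover $v(y_{\rho^*})=1$, so $y_{\rho^*}\in X$ if and only if $a_{\rho^*}=1$. The correct answer is therefore the bit $a_{\rho^*}$.

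Let $M$ be the state of the base run after window $p$. Let $F$ be the output of the last window when it starts in state $M$ and uses the oracle $K^*$. The kernels $K$ and $K^*$ differ only on $W_{p-1}^{g^*}$-pairs, so unless $B_p^{g^*}$ occurs, $F$ is the actual output of the algorithm.

Condition on a value of $(v,y,W)$. It determines the sets $O^g=\{\rho\in W_{p-1}^g:v(y_\rho)=1\}$, and we consider a value for which $G_1$ holds. Under this conditioning, $a$ is uniform, $M$ is a function of $a$, and $\rho^*$ is independent of $a$ and takes each value with probability at most $1/(q\mu)$. Since the last window misses phase $1$, the output $F$ is a function of $(M,\rho^*)$. Let $I_\rho=I(a_\rho;M)$, so that $\sum_\rho I_\rho\le S$ by Fact~\ref{fact:sum}. By Fact~\ref{fact:kl}, any function of $M$ equals $a_\rho$ with probability at most $\frac12+\sqrt{I_\rho}$. Jensen's inequality now gives
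\[
  \Pr[F=a_{\rho^*}]\le\frac12+\E\sqrt{I_{\rho^*}}\le\frac12+\sqrt{\frac{S}{q\mu}}\le\frac12+\sqrt{12\cdot10^{-4}}<0.535 .
\]
Together with~\eqref{eq:B}, the algorithm is correct with probability at most $0.001+0.032+0.535<2/3$, which is a contradiction.
\end{proof}

\section{Coresets for Kernel \kzC with Deletions}

\begin{theorem}\label{thm:upper}
Fix $z\ge1$, and let $0<\epsilon<1$ and $1\le p\le k+1$. There is a $p$-pass algorithm that reads $\tilde O(pkN)$ entries and, with probability at least $2/3$, outputs an $\epsilon$-coreset of size $\poly(k\epsilon^{-1})$. It uses $k^{1-1/p}n^{1/p}\polylog N+\poly(k\epsilon^{-1}\log N)$ bits if $p\le k$, and $\poly(k\epsilon^{-1}\log N)$ bits if $p=k+1$.
\end{theorem}

The first $p-1$ passes find centers that serve all but a few points of $X$ at low cost. The last pass recovers these few points, and samples the others from rings around the centers. We rely on three known results.

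\begin{fact}[\cite{JST11}]\label{fact:l0}
Let $Y\subseteq X$ be specified by a membership test that is known before a pass. For every constant $c$, this pass can compute $|Y|$ and $s$ independent samples from $Y$ using $O(s\log^3N)$ bits, where each sample is within statistical distance $N^{-c}$ of uniform.
\end{fact}

\begin{fact}[{\cite[Theorem 5.1]{AV07}}]\label{fact:av}
Given a finite multiset in Euclidean space, \emph{$D^z$-sampling} picks one point uniformly, and then $k-1$ times picks a point with probability proportional to the $z$-th power of its distance from the points picked so far (stopping if all these distances are zero). The expected cost of the result is at most $2^{2z}(\ln k+2)$ times the optimum.
\end{fact}

\begin{theorem}[\cite{JKLZ21}]\label{thm:offline}
Given $m$ weighted points and a kernel oracle, one can compute in time $\tilde O(mk)$ a weighted subset of size $\poly(k\epsilon^{-1})$ that is an $\epsilon$-coreset with high constant probability, say $0.9$.
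\end{theorem}

The algorithm behind Theorem~\ref{thm:offline} keeps $O(1)$ numbers per point. We may assume that $k,\epsilon^{-1}\le N$, since otherwise we can store $X$. We then draw only $N^{O(1)}$ samples, so we may treat them as exactly uniform, and we likewise ignore the rounding of probabilities to $O(\log N)$ bits.

Every nonzero distance lies between $1$ and $N^{O(1)}$. Let $\calR=\{0,1,2,4,\dots\}$ consist of $O(\log N)$ radii that cover this range. For a distance $d$, let $\rd(d)$ be the least element of $\calR$ that is at least $d$, so that $d\le\rd(d)\le2d$. We give two ways to find centers, one for $k$ passes and one for fewer.

\begin{lemma}\label{lem:seed}
Using $k$ passes and $k\polylog N$ bits, one can find $A\subseteq X$ with $|A|\le k$ such that $\cost(X,A)\le O(\log 2k)\OPT$ with probability at least $0.98$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:av} and Markov's inequality, it suffices to implement each step of $D^z$-sampling in one pass. The first step is Fact~\ref{fact:l0}. In a later step, with current centers $A$, group the points by $R=\rd(\dist(x,A))$. Compute the size $n_R$ of each group and $O(\log N)$ samples from it. After the pass, pick $R$ with probability proportional to $n_RR^z$, take an unused sample $x$ of that group, and accept it with probability $(\dist(x,A)/R)^z\ge2^{-z}$. An accepted point has the required distribution, and with high probability one of $O(\log N)$ such trials accepts.
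\end{proof}

Let $\lambda=\lceil c_0k\log N\rceil$ for a sufficiently large constant $c_0$. The next lemma follows the sampling argument of~\cite{Indyk99}.

\begin{lemma}\label{lem:peel}
Let $\emptyset\ne Y\subseteq X$, let $D$ consist of $s\ge\lambda$ uniform samples from $Y$, and let $A$ be the result of $D^z$-sampling on $D$. Let $R\in\calR$ be the least radius for which $Y'=\{x\in Y:\dist(x,A)>R\}$ has size at most $\lambda|Y|/s$. Then with probability at least $1-1/(50p)$,
\[
  \cost(Y\setminus Y',A)\le O(p\log 2k)\OPT .
\]
\end{lemma}

\begin{proof}
Let $j=\lceil\lambda|Y|/s\rceil\le|Y|$. For each nonempty $A'\subseteq X$ of at most $k$ points, let $\tau_{A'}$ be the $j$-th largest value of $\dist(x,A')$ over $x\in Y$, and let $f_{A'}(x)=\min\{\dist(x,A'),\tau_{A'}\}^z$. If $\tau_{A'}>0$, then $f_{A'}/\tau_{A'}^z$ takes values in $[0,1]$ and its mean over $Y$ is at least $\lambda/s$. By the Chernoff bound and a union bound, except with probability $N^ke^{-\lambda/8}\le1/(100p)$, every such $A'$ satisfies
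\[
  \sum_{x\in Y}f_{A'}(x)\le\frac{2|Y|}{s}\sum_{x\in D}f_{A'}(x)\le\frac{2|Y|}{s}\cost(D,A').
\]
(This is trivial when $\tau_{A'}=0$.) At most $j-1<\lambda|Y|/s$ points of $Y$ are farther than $\tau_A$ from $A$, hence $R\le\rd(\tau_A)\le2\tau_A$. Every $x\in Y\setminus Y'$ thus has $\dist(x,A)^z\le2^zf_A(x)$, and so
\[
  \cost(Y\setminus Y',A)\le2^{z+1}\frac{|Y|}{s}\cost(D,A).
\]
If $C^*$ is optimal for $X$, then $\E[\frac{|Y|}{s}\cost(D,C^*)]=\cost(Y,C^*)\le\OPT$. Fact~\ref{fact:av} and Markov's inequality complete the proof.
\end{proof}

For the last pass we use the rings of~\cite{Chen09}. To avoid any dependence on the dimension, we analyze them by Rademacher averages, as was done for \kMeans in~\cite{BDL08}.

\begin{lemma}\label{lem:ring}
Let $P$ be a finite multiset in $\calH$ that lies within distance $R$ of a point $u$, and let $0<\eta,\delta\le1/2$. If $D$ consists of $s=k^2\eta^{-O(z)}\log(1/\delta)$ uniform samples from $P$, then with probability at least $1-\delta$, every set $C$ of at most $k$ centers satisfies
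\[
  \Big|\frac{\cost(D,C)}{s}-\frac{\cost(P,C)}{|P|}\Big|\le O(\eta)\cdot\big(R^z+\dist(u,C)^z\big).
\]
\end{lemma}

\begin{proof}
The case $R=0$ is trivial, so assume that $u=0$ and $R=1$. If $\dist(0,C)\ge1/\eta$, then $\dist(x,C)\in(1\pm\eta)\dist(0,C)$ for all $x\in P$, and the bound holds for every $D$. Otherwise, a center of norm above $1/\eta+2$ is not the nearest one to any point of $P$. We may thus assume that $C=\{c_1,\dots,c_k\}$, possibly with repetitions, and that all $\|c_j\|\le3/\eta$.

Let $f_c(x)=\|x-c\|^2\in[0,16/\eta^2]$ and $\psi(b)=\max\{b,\eta^2\}^{z/2}$. Then $\psi(\min_jf_{c_j}(x))$ is within $\eta$ of $\dist(x,C)^z$. On $[0,16/\eta^2]$, both $\psi$ and its Lipschitz constant are at most $\eta^{-O(z)}$.

The Rademacher average of a class of functions is $\E\sup_f\frac1s\sum_i\sigma_if(x_i)$, where $x_i$ are the samples and $\sigma_i$ are random signs. Expanding $f_c(x)=\|x\|^2-2\langle x,c\rangle+\|c\|^2$ bounds it by $15\eta^{-2}/\sqrt s$ for the class $\{f_c\}$. By the contraction principle, composing a class with a Lipschitz function multiplies its average by at most the Lipschitz constant. Since $\min\{b,b'\}=(b+b'-|b-b'|)/2$, it also follows that the average is subadditive under taking minima. The class $\{\psi(\min_jf_{c_j})\}$ therefore has average at most $k\eta^{-O(z)}/\sqrt s$. By symmetrization and McDiarmid's inequality, with probability $1-\delta$ all its empirical means are within $\eta^{-O(z)}(k+\sqrt{\log(1/\delta)})/\sqrt s\le\eta$ of the true means.
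\end{proof}

\begin{corollary}\label{cor:ring}
Given centers $A\subseteq X$, a membership test for $X'\subseteq X$, and $0<\eta\le1/2$, one pass and $\poly(|A|k\eta^{-1}\log N)$ bits suffice to compute a weighted set $D\subseteq X'$ with the following property. With probability at least $0.99$, every set $C$ of at most $k$ centers satisfies
\[
  |\cost(D,C)-\cost(X',C)|\le O(\eta)\cdot\big(\cost(X',A)+\cost(X',C)\big).
\]
\end{corollary}

\begin{proof}
Partition $X'$ into rings according to the nearest center $u\in A$ (breaking ties by index) and the radius $R=\rd(\dist(x,u))$. From each nonempty ring $P$, draw $s$ samples as in Lemma~\ref{lem:ring} with $\delta=1/(100|A||\calR|)$, and give each of them weight $|P|/s$. Every $x\in P$ satisfies $R\le2\dist(x,A)$ and $\dist(u,C)\le\dist(x,A)+\dist(x,C)$. The error on $P$ is thus $O(\eta)(\cost(P,A)+\cost(P,C))$, and we sum over the rings.
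\end{proof}

The samples in $D$ do not depend on the feature map. Neither does the guarantee, because the distances from $\varphi([N])$ to any centers in any feature space can be realized in one fixed Euclidean space of dimension $N+1$~\cite{JKLZ21}.

\begin{algorithm}[t]
\caption{$\epsilon$-coreset in $p\le k$ passes}\label{alg:main}
\begin{algorithmic}[1]
\State let $s\gets\lceil\lambda^{1-1/p}\max\{n,\lambda\}^{1/p}\rceil$ and $Y_0\gets X$
\For{$i=1,\dots,p-1$}
  \State in pass $i$, draw $s$ uniform samples from $Y_{i-1}$, and run $D^z$-sampling on them to get $A_i$
  \State let $Y_i\gets\{x\in Y_{i-1}:\dist(x,A_i)>R_i\}$ for the least $R_i\in\calR$ such that $|Y_i|\le\lambda|Y_{i-1}|/s$
\EndFor
\State in pass $p$, recover $Y_{p-1}$, and apply Corollary~\ref{cor:ring} to $X\setminus Y_{p-1}$ and $\bigcup_iA_i$ to get $D$
\State \Return an $(\epsilon/3)$-coreset of $D\cup Y_{p-1}$, computed by Theorem~\ref{thm:offline}
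\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $p=k+1$, find $A$ by Lemma~\ref{lem:seed}, and apply Corollary~\ref{cor:ring} with $X'=X$ and $\eta$ a small constant multiple of $\epsilon/\log2k$. Since $\OPT\le\cost(X,C)$ for every $C$, this gives an $(\epsilon/3)$-coreset. Then reduce its size by Theorem~\ref{thm:offline} with error $\epsilon/3$.

For $p\le k$ we use Algorithm~\ref{alg:main}, skipping any step whose input is empty. The sets $Y_i$ are not stored, as membership in $Y_i$ can be tested from $A_1,R_1,\dots,A_i,R_i$. The radius $R_i$ is not yet known when pass $i+1$ begins. We therefore perform the work of that pass for all candidates in $\calR$ in parallel, and count the corresponding sets. At the end of the pass, the counts determine $R_i$ and we discard the other candidates. The counts do not depend on the samples drawn in that pass.

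By the choice of $s$ we have $s\ge\lambda$ and $|Y_{p-1}|\le n(\lambda/s)^{p-1}\le s$. Hence $O(s\log N)$ uniform samples recover all of $Y_{p-1}$ with high probability. By Lemma~\ref{lem:peel}, with probability at least $0.98$,
\[
  \cost\Big(X\setminus Y_{p-1},\bigcup_iA_i\Big)\le\sum_{i=1}^{p-1}\cost(Y_{i-1}\setminus Y_i,A_i)\le O(p^2\log2k)\OPT .
\]
Take $\eta$ to be a small constant multiple of $\epsilon/(p^2\log2k)$ in Corollary~\ref{cor:ring}. Then $D\cup Y_{p-1}$, with unit weights on $Y_{p-1}$, is an $(\epsilon/3)$-coreset, and the output is an $\epsilon$-coreset. The space is $s\polylog N+\poly(k\epsilon^{-1}\log N)$ bits.

In both cases the total failure probability is below $1/3$. The final reduction reads $\tilde O(kN)$ entries, and every other query is a diagonal entry or involves one of at most $pk$ centers.
\end{proof}

\subsection{Proof of the Pass Threshold}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
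The algorithms are given by Theorem~\ref{thm:upper} and Lemma~\ref{lem:seed}, and they read $\tilde O(N)$ entries. For the lower bounds, apply Theorem~\ref{thm:lower} with $p=k$ and $n=\lfloor N^{\gamma/3}\rfloor$. For large $N$ its hypothesis on $n$ holds, and its allowance of entries exceeds $N^{2-\gamma}+3nN$. It remains to decide whether $\OPT>0$ within $k$ passes.

An estimate within a finite factor is positive exactly when $\OPT$ is. A coreset has optimal cost zero exactly when $X$ does, and this can be checked by reading at most $n^2$ more entries.

Finally, suppose that $k-1$ passes produce centers that achieve a finite approximation. Their cost is zero exactly when $\OPT=0$. Keep the state from which they were produced, and use one more pass to count the points of $X$ that do not coincide with any center. The centers are combinations of at most $n$ points, so this takes $O(\log N)$ more bits and at most $3nN$ more entries. In all three cases we conclude that $S=\Omega(n^{1/k})=\Omega(N^{\gamma/(3k)})$.
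\end{proof}

\end{document}
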